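# The network maintenance problem on parallel arcs with uncapacitated repair and one crew: two arcs versus three

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the network maintenance problem, arcs wear out with the flow they carry and must be closed for repair. For one arc with uncapacitated repair, Charkhgard, Kalinowski and Waterer reduced the problem to an integer program in five variables. The maximum throughput can therefore be computed in polynomial time, even when all data, including the time horizon, are written in binary.

We ask how many arcs this result can accommodate. We place arcs of the same kind in parallel and couple them by a single crew, which repairs at most one arc per period and needs no travel time. Each arc is easy on its own, so any difficulty comes from keeping the repairs apart.

For binary data we show that two arcs can still be solved in polynomial time, and that the decision problem for three arcs is PSPACE-complete, even with unit flow capacities. Thus three arcs admit no polynomial-time algorithm unless P = PSPACE, and no mixed integer linear reformulation constructible in polynomial time unless NP = PSPACE. Without the crew constraint, the problem is PSPACE-hard on a network with three nodes and four arcs.

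**Keywords:** *Network maintenance, scheduling, polynomial time, PSPACE-completeness, continued fractions*

## 1 INTRODUCTION

Charkhgard et al. (2017) introduced the network maintenance problem to describe infrastructure that deteriorates with use and is restored by limited resources. Charkhgard et al. (2019) solved the case of a single arc that can be fully restored in one period. They showed that some optimal solution has a *Maximum Flow Order Up* (MFOU) structure, and deduced an integer program with five variables. They proposed the study of further special cases. We determine how far their polynomial-time result extends when parallel arcs share one crew.

The problem is the following. There are $m$ arcs from an origin to a destination, and the periods are $[T]=\{1,\dots,T\}$. Arc $i$ has flow capacity $u_i\ge1$. Its condition is measured by an inventory with upper bound $C_i\ge1$ and initial value $\sigma_i\in[0,C_i]$. All data are integers written in binary. For arc $i$ and period $t$, let $\theta_{it}$ be the flow, $x_{it}$ the amount of repair, $s_{it}$ the closing inventory and $y_{it}$ the indicator of a repair. With $s_{i0}=\sigma_i$, the formulation is

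$$
\begin{aligned}
\text{Maximise }\ &\sum_{i\in[m]}\sum_{t\in[T]}\theta_{it} &&&(1)\\
\text{subject to: }\ &0\le\theta_{it}\le u_i(1-y_{it}),\quad 0\le x_{it}\le C_iy_{it} && i\in[m],\ t\in[T], &(2)\\
&s_{it}=s_{i,t-1}-\theta_{it}+x_{it} && i\in[m],\ t\in[T], &(3)\\
&0\le s_{it}\le C_i,\quad y_{it}\in\{0,1\} && i\in[m],\ t\in[T], &(4)\\
&\sum_{i\in[m]}y_{it}\le1 && t\in[T]. &(5)
\end{aligned}
$$

Constraints (2)–(4) are the single-arc model, written once for each arc. Constraint (5) describes the crew. Let $f$ be the optimal value, and let $f_i$ be the optimal value of arc $i$ alone, so that $f\le f_1+\dots+f_m$. The *decision problem* asks whether $f\ge F$ for a given integer $F$.

We prove that $f$ can be computed in polynomial time for $m=2$. For $m=3$ and $u_1=u_2=u_3=1$, it is PSPACE-complete even to decide whether $f=f_1+f_2+f_3$. Such an instance consists of only seven integers.

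Boland et al. (2014, 2016) prove NP-hardness results for scheduling arc shutdowns to maximise flow, the second paper with a limit on simultaneous jobs. In their models the jobs are given in advance, and the networks in their reductions grow with the instance.

Our problem is also related to pinwheel scheduling (Holte et al., 1989), in which one server must visit each task forever with bounded gaps. Kleinberg and Mishra (2026) prove that problem NP-hard, and Fotakis et al. (2026) prove it PSPACE-complete. Kanellopoulos et al. (2025) prove a finite version NP-complete. These reductions use an unbounded number of tasks, and pinwheel scheduling itself is tractable for a fixed number of tasks (Gąsieniec et al., 2022). We know of no published hardness result for three arcs or three tasks in any of these models.

Our proofs draw on several earlier ideas. The algorithm rests on a theorem of Goemans and Rothvoß (2013). Storing a large instance in the continued fraction of one rational number is the method of Nguyen and Pak (2017). Lifshits and Lohrey (2006) simulate Boolean operations by subsequence tests, and Lohrey (2011) encodes circuit evaluations by subset sums to prove hardness for compressed words. The recursion for the walk in Section 3 is a form of the rules of Fokkink et al. (1994); see also Boshernitzan and Ralston (2009) and Bruin and Fokkink (2025). We show that a simple counter driven by this walk is PSPACE-hard to evaluate, and that three arcs can be forced to run it.

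Section 2 treats two arcs. Section 3 introduces the counter problem and proves its hardness. Section 4 reduces it to the problem on three arcs, and Section 5 concludes.

## 2 TWO ARCS

A *schedule* is a family of pairwise disjoint sets $\mathcal R_i\subseteq[T]$ of repair periods. As for one arc, these sets determine the best flow.

**Observation 1.** *Let $\mathcal R_i=\{t_1<\dots<t_k\}$ and $t_{k+1}=T+1$. The maximum total flow on arc $i$ is*
$$\min\{\sigma_i,u_i(t_1-1)\}+\sum_{j=1}^k\min\{C_i,u_i(t_{j+1}-t_j-1)\}.$$
*It is attained by always repairing up to $C_i$ and sending as much flow as possible in every other period.*

We always operate schedules in this way, and no longer need the variables of (1)–(5). Let $p_i=\lfloor C_i/u_i\rfloor$, and assume $m=2$ in this section.

**Definition 1.** A *block* is a schedule for a horizon of length $\tau\in[T]$. It is *simple* if the following holds for each arc $i$. If $t_1<\dots<t_k$ are its repair periods and $g_j=t_{j+1}-t_j$, then $g_2,\dots,g_{k-2}$ is a nonincreasing, possibly empty, sequence with values in $\{p_i+1,p_i+2\}$.

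Let $\mathbf c_i$ be the inventory vector in which arc $i$ has inventory $C_i-\min\{u_i,C_i\}$ and the other arc has full inventory.

**Lemma 1.** *Some optimal schedule is a concatenation of simple blocks, each of which, except possibly the last, ends with inventory vector $\mathbf c_1$ or $\mathbf c_2$.*

*Proof.* Among the optimal schedules with the fewest repairs, choose one that maximises the sum of all repair periods. Then no arc is repaired in period $T$ or in two consecutive periods. Cut the horizon after each period $t$ such that both $t-1$ and $t$ are repair periods. If arc $i$ is repaired in period $t-1$, the inventory vector at the cut is $\mathbf c_i$.

Fix a resulting block and an arc, and drop the index of the arc. Let $2\le j\le k-1$. Period $t_j+1$ is not a repair period, since otherwise the block would end before $t_{j+1}$. We may therefore move the repair from $t_j$ to $t_j+1$. By the choice of the schedule, this strictly reduces the flow. Hence
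$$\delta(g_{j-1})<\delta(g_j-1),\qquad\text{where }\delta(L)=\min\{C,uL\}-\min\{C,u(L-1)\}.$$
On the positive integers, $\delta$ is nonincreasing with values in $[0,u]$. It equals $u$ for $L\le p$ and vanishes for $L\ge p+2$. It follows that $g_{j-1}\ge g_j$, $g_{j-1}\ge p+1$ and $g_j\le p+2$. Thus the block is simple. $\square$

To combine blocks we use the following case of Corollary 10 of Goemans and Rothvoß (2013).

**Theorem 1.** *Let $X\subseteq\mathbb Z^d$ be a union of a fixed number of sets, each a coordinate projection of the integer points of a rational polytope of fixed dimension. Let $Z\subseteq\mathbb R^d$ be a rational polytope. Given inequality descriptions of all these polytopes, one can decide in polynomial time whether $Z$ contains a nonnegative integer combination of points of $X$.*

**Proposition 1.** *For two arcs with arbitrary integer data, $f$ can be computed in time polynomial in the binary length of the input.*

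*Proof.* Consider a digraph with four formally distinct nodes $\boldsymbol\sigma,\mathbf c_1,\mathbf c_2,\bot$. Its nine arcs are the pairs $(v,w)$ with $v\ne\bot$ and $w\ne\boldsymbol\sigma$. Let $X_{vw}$ consist of the pairs $(\tau,\varphi)$ for which some simple block of length $\tau$, started with inventories $v$, carries flow $\varphi$ and ends with inventories $w$. For $w=\bot$ the final inventories are unrestricted. By Lemma 1, $f$ is the largest total flow of a walk from $\boldsymbol\sigma$ to $\bot$ whose steps are labelled by such pairs and whose lengths sum to $T$.

We first describe $X_{vw}$ with boundedly many integer variables. In a simple block, an arc either has at most two repairs, or its repairs are determined by $t_1,t_2,t_k$ and the numbers of inner gaps equal to $p_i+2$ and $p_i+1$. Each such gap contributes flow $C_i$ or $p_iu_i$, respectively. So the flow and the final inventories are given by boundedly many linear expressions and minima.

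Each repair set is a union of at most four arithmetic progressions with known differences. Consider two nonempty progressions with first terms $a,a'$, last terms $b,b'$ and differences $n,n'$. They are disjoint exactly when $\gcd(n,n')\nmid a-a'$ or some integer $z$ satisfies
$$z\equiv a\pmod n,\quad z\equiv a'\pmod{n'},\quad z<\max\{a,a'\},\quad z+\operatorname{lcm}(n,n')>\min\{b,b'\}.$$
These conditions become linear when we introduce quotients and remainders and distinguish boundedly many cases. All variables have bounds of polynomial binary length. Append to each point of $X_{vw}$ the unit vector in $\mathbb Z^9$ indexed by $(v,w)$. The union $X$ of the resulting sets has the form required by Theorem 1.

A multiset of steps can be ordered into a walk from $\boldsymbol\sigma$ to $\bot$ exactly when its multiplicities form a flow of value one from $\boldsymbol\sigma$ to $\bot$ with weakly connected support. For each connected support, let $Z$ require:

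- flow conservation, with multiplicities in $[1,T]$ on the support and zero elsewhere;
- total length $T$;
- total flow in $[F,(u_1+u_2)T]$.

At most $2^9$ applications of Theorem 1 decide whether $f\ge F$. Since $f$ is an integer, binary search completes the proof. $\square$

## 3 A COUNTER PROBLEM

Let $Q$ be an odd positive integer and let $P$ be coprime to $Q$. Put $\chi(s)=1$ if the fractional part of $sP/Q$ is less than $1/2$, and $\chi(s)=-1$ otherwise. The *walk* of $P/Q$ is $V(s)=\chi(1)+\dots+\chi(s)$, with $V(0)=0$. We have $\chi(Q-s)=-\chi(s)$ for $0<s<Q$, and $\chi(Q)=1$. Therefore
$$V(Q-1-s)=V(s),\qquad V(yQ+s)=y+V(s)\qquad(0\le s<Q,\ y\in\mathbb Z_{\ge0}).\tag{6}$$

**Definition 2.** An instance of the *counter problem* consists of odd integers $Q,g\ge3$, an integer $P\in[Q-1]$ coprime to $Q$, and integers $e_0,B\ge0$. Let $\operatorname{skip}(x)=x+1$ if $g\mid x$, and $\operatorname{skip}(x)=x$ otherwise. Define
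$$\nu_s=\frac{Q+\chi(s)}2,\qquad e_s=\operatorname{skip}(e_{s-1}+\nu_s)\qquad(s\in[Q-1]).$$
The question is whether $e_{Q-1}\le B$.

Since $V(Q-1)=0$, the value $e_{Q-1}$ is the number of skips plus
$$E=e_0+Q(Q-1)/2.$$

We reduce from the truth of quantified Boolean formulas, which is PSPACE-complete (Stockmeyer and Meyer, 1973). This takes two lemmas. A word of integers and blanks *acts* on an integer $x$ as follows: read the word from left to right, and increase $x$ by one whenever the letter equals its current value.

**Lemma 2.** *From a quantified Boolean formula $\Phi$ one can construct in polynomial time an integer $L\ge0$, an integer linear system $Az=b$ in $n\ge1$ variables, and a linear form $\lambda$ with nonnegative integer coefficients, with the following property. If $z^1,z^2,\dots$ are the binary solutions in lexicographic order, then the word $\lambda(z^1)\lambda(z^2)\cdots$ has letters in $[0,L]$. It takes $0$ to $L+1$ if $\Phi$ is true, and to $L$ otherwise.*

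*Proof.* Assume $\Phi$ is in prenex form. We first construct a word $\omega$ with the stated action, allowing blanks. If there are no quantifiers, let $L=0$, and let $\omega$ be the letter $0$ for a true formula and one blank for a false formula.

Otherwise, let $\omega_0,\omega_1$ be the words for the two values of the outermost variable. Inductively, they have the same length and the same parameter $L'$. Write $\omega_1+h$ for the word obtained by adding $h$ to each integer letter of $\omega_1$. Define
$$
\begin{array}{lll}
\exists: & \omega=\omega_0\,(L'+1,L'+2,\dots,2L')\,(\omega_1+L'), & L=2L',\\[2pt]
\forall: & \omega=\omega_0\,(\omega_1+L'+1)\,(L',L'+1,\dots,2L'), & L=2L'+1.
\end{array}
$$
After $\omega_0$ the value is $L'$ or $L'+1$. In the existential case, the middle factor takes $L'+1$ to $L+1$, where it stays. It leaves $L'$ unchanged, and then the last factor decides the result. In the universal case, the middle factor decides the result if the value is $L'+1$. It leaves $L'$ unchanged, and then the last factor takes $L'$ to $L$. This proves the stated action.

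The length of $\omega$ and the number $L$ have polynomially many bits. The letter at a given position is found in polynomial time by descending through the recursion. Pad $\omega$ with blanks to a length that is a power of two and at least two. Construct a circuit of NAND gates that maps a position to the bits of its letter and to a flag indicating that the letter is not blank.

List the position bits first among the variables, with the most significant bit first. For a gate with inputs $z',z''$, introduce variables $z,\bar z$ and the equation
$$z'+z''+2z=2+\bar z.$$
For binary inputs this has exactly one binary solution, in which $z$ is the output of the gate. Require the flag to be one, and let $\lambda$ read off the letter from its bits. The binary solutions then list $\omega$ with its blanks deleted. $\square$

The next lemma shows that a suitable walk behaves like a sum of digits. Let $W\ge0$ be an integer and let $h_0,h_1,\dots$ be even integers, each at least $2W+4$. Define
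$$(P_{-1},Q_{-1})=(-1,1),\quad(P_0,Q_0)=(0,1),\quad(P_{i+1},Q_{i+1})=h_i(P_i,Q_i)-(P_{i-1},Q_{i-1}).\tag{7}$$
For $i\ge0$, induction shows that $Q_i$ is odd, $Q_{i+1}\ge(2W+3)Q_i$ and $P_{i+1}Q_i-P_iQ_{i+1}=1$. In particular, $P_k/Q_k=\sum_{i<k}1/(Q_iQ_{i+1})$ is a reduced fraction in $(0,1)$ for $k\ge1$. Let $V_k$ be the walk of $P_k/Q_k$.

**Lemma 3.** *The following hold for every $k\ge0$.*

*(a) If $s=\sum_{i<k}y_iQ_i$ with integers $y_i\in[0,W]$, then $s<Q_k/2$ and $V_k(s)=\sum_{i<k}y_i$. These numbers $s$ are ordered lexicographically by $(y_{k-1},\dots,y_0)$.*

*(b) Every integer $s\in[0,Q_k-1]$ has $V_k(s)\ge0$, and can be written as $\sum_{i=0}^ky_iQ_i$ with $y\in\mathbb Z^{k+1}$ and $\|y\|_1\le V_k(s)+2k$.*

*Proof.* Both parts are clear for $k=0$. Let $0\le s<Q_{k+1}/2$. Then
$$0\le\frac{sP_{k+1}}{Q_{k+1}}-\frac{sP_k}{Q_k}=\frac{s}{Q_kQ_{k+1}}<\frac1{2Q_k}.$$
The number $sP_k/Q_k$ and all multiples of $1/2$ are multiples of $1/(2Q_k)$. So the two fractions give the same sign $\chi(s)$, and the two walks agree in this range. Writing $s=yQ_k+s'$ with $0\le s'<Q_k$, we obtain from (6)
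$$V_{k+1}(s)=y+V_k(s').$$
Since $(W+1)Q_k<Q_{k+1}/2$, part (a) follows by induction. Part (b) follows for $s<Q_{k+1}/2$, with norm at most $V_{k+1}(s)+2k$.

Any remaining $s$ equals $Q_{k+1}-Q_0-s''$ with $0\le s''<Q_{k+1}/2$, and $V_{k+1}(s)=V_{k+1}(s'')$ by (6). Using the representation of $s''$ increases the norm by at most two. $\square$

**Proposition 2.** *The counter problem is PSPACE-hard.*

*Proof.* Given $\Phi$, take the objects of Lemma 2. Let $U$ be the larger of $L+1$ and the sum of the coefficients of $\lambda$. Put
$$k=3n+1,\qquad K=U+n+k,\qquad W=nK+2U+n.$$
For $y=(y_0,\dots,y_k)$, write $z_j=y_{k-j}$ for $j\in[n]$, and consider the system
$$
\begin{gathered}
y_0=2U+n-2\lambda(z)-\sum_{j}z_j,\qquad y_k=0,\qquad Az=b,\\
y_{2j}=Kz_j,\qquad y_{2j-1}=K(1-z_j)\qquad(j\in[n]).
\end{gathered}\tag{8}
$$
A binary solution $z$ of $Az=b$ determines a solution $y(z)$ of (8). Its entries are nonnegative and sum to $W-2\lambda(z)$. An integer solution of (8) in which $z$ is not binary has
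$$\|y\|_1\ge(n+2)K>W+2k.$$

We aggregate (8) into one congruence. Choose an integer $\Gamma$ of polynomial length that exceeds the absolute values of all coefficients in (8), and of all residuals on the set $\|y\|_1\le W+2k$. Add the equations with weights $1,\Gamma,\Gamma^2,\dots$, starting with the equation for $y_0$. This gives an equation $\sum_iw_iy_i=w^*$ that is equivalent to (8) for integer points of that set. We have $w_0=1$, and every $w_i$ is nonzero because every variable occurs in (8). The number
$$M=1+2\bigl(|w^*|+W+2k\bigr)\prod_{i=0}^k|w_i|$$
is odd and coprime to every $w_i$. On the same set it exceeds $|\sum_iw_iy_i-w^*|$, so the equation may be read modulo $M$.

In (7), successively choose even $h_i\in[2W+4,\,2W+4+2M]$ so that $Q_{i+1}\equiv w_{i+1}\pmod M$. This is possible because $Q_i\equiv w_i$ is invertible modulo the odd number $M$. Let $P=P_k$, $Q=Q_k$ and $V=V_k$. These integers have polynomially many bits, and $Q>W$. By Lemma 3, for $s\in[Q-1]$,
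$$s\equiv w^*\pmod M\ \text{ and }\ V(s)\le W\iff s=\sum_iy_i(z)Q_i\ \text{ for a binary solution }z.\tag{9}$$
Every binary solution gives such an $s$, with $V(s)=W-2\lambda(z)$. The order of these numbers is the lexicographic order of the solutions.

Finally, let $g=QM$, choose $e_0\in[0,g-1]$ with $2e_0\equiv-Qw^*-W\pmod g$, and put $B=E+L$. If $x$ skips occur before step $s$, then
$$2(e_{s-1}+\nu_s)=2e_0+Qs+V(s)+2x\equiv Q(s-w^*)+V(s)-(W-2x)\pmod{QM}.$$
As long as $x\le L+1$, both $V(s)$ and $W-2x$ lie in $[0,Q-1]$. A skip therefore occurs at step $s$ exactly when $V(s)=W-2x$ and $s\equiv w^*\pmod M$. By (9), this means that $s$ corresponds to a binary solution with $\lambda(z)=x$.

By induction, the number of skips follows the action of the word in Lemma 2 and never exceeds $L+1$. Thus $e_{Q-1}\le B$ exactly when $\Phi$ is false. As PSPACE is closed under complement, the result follows. $\square$

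## 4 THREE ARCS

We first describe all optimal repair sets of a single arc with unit capacity. From now on periods are counted backwards: period $t$ is called *time* $T+1-t$.

**Lemma 4.** *Let $u=1$, $C=n-1$ and $k=\lfloor T/n\rfloor\ge1$. Suppose that $\sigma=b+(T\bmod n)\le n-2$ with $b\ge0$. The optimal value is $T-k$. A repair set is optimal exactly when it consists of the times $jn-d_j$, $j\in[k]$, for integers $0\le d_1\le\dots\le d_k\le b$.*

*Proof.* More than $k$ repairs leave fewer than $T-k$ flow periods. With fewer than $k$ repairs, the flow is at most $\sigma+(k-1)(n-1)<k(n-1)\le T-k$.

Consider repair times $\tau_1<\dots<\tau_k$, and put $\tau_0=0$. The flow is $T-k$ exactly when $\tau_j-\tau_{j-1}\le n$ for all $j$ and $T-\tau_k\le\sigma$. With $d_j=jn-\tau_j$ these are the stated inequalities. Since $b<n$, every such sequence gives distinct times in $[T]$. $\square$

We call the $d_j$ *shifts*. In our construction, arc 1 cannot shift at all, and it forces arc 3 to increase its shift at regular intervals. To avoid arc 3, arc 2 must increase its own shift in bursts of sizes $\nu_s$. Arc 1 also prevents arc 2 from staying at a shift divisible by $g$, which produces the skips.

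Fix an instance of the counter problem. Adding the same multiple of $g$ to $e_0$ and $B$ does not change the answer, so assume $e_0\ge2Q$. Define
$$
\begin{gathered}
N=Q(e_0+\nu_1+1)+P,\qquad\rho=(Q^2-1)/2,\qquad\alpha=N-2Q,\\
H=(g-2)\alpha+\rho,\qquad\Lambda=gNH(B+1),\qquad a=\Lambda\alpha-1,\qquad c=\Lambda Q+1,\\
n_1=\Lambda(2\alpha-\rho)-g,\qquad n_2=\Lambda N,\qquad\ell=2a-n_1=\Lambda\rho+g-2.
\end{gathered}
$$
Since $\alpha>\rho$, we have
$$\Lambda\ge B+g,\qquad\Lambda\rho\le\ell<a<n_1,\qquad n_2-a=2\Lambda Q+1.\tag{10}$$
We also have
$$\gcd(n_1,n_2)=g,\qquad\gcd(c,n_2)=1,\qquad\gcd(a,n_1)=1.$$
For the first equality, every prime factor of $n_2/g$ divides $\Lambda/g$, while $n_1/g\equiv-1\pmod{\Lambda/g}$. For the second, every prime factor of $n_2$ divides $\Lambda$. For the third, $(2\alpha-\rho)a-\alpha n_1=H$ and $a\equiv-1\pmod H$.

Put $k_s=\lceil sN/Q\rceil$ for $s\ge1$. Then $k_1=e_0+\nu_1+2$ and $k_{s+1}-k_s\ge2Q+2$. Hence $k_{Q-1}\ge E+2$, and we can define positive integers
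$$D=k_{Q-1}-E-1,\qquad J=(D+1)a.$$
Let $n_3$ be the least integer satisfying
$$n_3\ge2D+8n_1n_2,\qquad an_3\equiv1\pmod{n_1},\qquad cn_3\equiv-1\pmod{n_2}.\tag{11}$$
The congruences are compatible, because both reduce to $n_3\equiv-1\pmod g$.

Let $T$ be the least multiple of $n_1n_2$ that is at least $Jn_3+2n_1n_2$. The three arcs have
$$u_i=1,\qquad C_i=n_i-1,\qquad(\sigma_1,\sigma_2,\sigma_3)=(0,\ B,\ D+T-Jn_3).\tag{12}$$
All these numbers are computable in polynomial time. Lemma 4 applies to the three arcs with $b=0$, $B$ and $D$, respectively, and $\lfloor T/n_3\rfloor=J$.

**Definition 3.** A *shift plan* is a pair of nondecreasing integer sequences $d_1,\dots,d_J\in[0,D]$ and $\varepsilon_1,\dots,\varepsilon_J\in[0,B]$ satisfying the following conditions for all $j\in[J]$:

1. $n_1\nmid j-ad_j$,
2. $n_2\nmid j+c(d_j-\varepsilon_j)$,
3. $g\nmid\varepsilon_j$.

**Lemma 5.** *For the instance (12), $f=f_1+f_2+f_3$ if and only if a shift plan exists.*

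*Proof.* Equality holds exactly when the arcs have pairwise disjoint optimal repair sets. By Lemma 4, the optimal repair times are:

- for arc 1, the multiples of $n_1$ in $[T]$;
- for arc 2, the times $x_i=in_2-\eta_i$, $i\in[T/n_2]$, with $\eta$ nondecreasing in $[0,B]$;
- for arc 3, the times $\tau_j=jn_3-d_j$, $j\in[J]$, with $d$ nondecreasing in $[0,D]$.

By (11), Condition 1 says $n_1\nmid\tau_j$, and Condition 2 says $n_2\nmid\tau_j+\varepsilon_j$.

Given a shift plan, put $\eta_i=\varepsilon_j$, where $j\in[J]$ minimises $|in_2-jn_3|$ and ties go to the smaller index. Then $\eta$ is nondecreasing. Arc 1 avoids arc 3 by Condition 1, and avoids arc 2 by Condition 3. If $x_i=\tau_j$, then $|in_2-jn_3|\le\max\{B,D\}<n_3/2$. So $\eta_i=\varepsilon_j$, which contradicts Condition 2.

Conversely, suppose the three sets are disjoint. Condition 1 holds. Put $x_0=\eta_0=0$. Let $i(j)$ be the largest index with $x_{i(j)}<\tau_j$, and put $\varepsilon_j=\eta_{i(j)}$. The largest repair time of arc 2 exceeds $\tau_J$, so
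$$x_{i(j)}<\tau_j<x_{i(j)+1}\le x_{i(j)}+n_2.$$
This gives Condition 2, and also $|i(j)n_2-\tau_j|<n_2$.

Extend the definition of $\varepsilon_j$ by setting $i(0)=0$ and $i(J+1)=T/n_2$. By the choice of $n_3$ and $T$, consecutive indices $i(j)$ differ by at least $n_1$. The sequence $\eta$ cannot equal a fixed multiple of $g$ on $n_1$ consecutive positive indices, since one of the corresponding $x_i$ would be divisible by $n_1$. Thus, for $j\in[J]$,
$$g\mid\varepsilon_j\implies\varepsilon_{j-1}<\varepsilon_j<\varepsilon_{j+1}.$$
Replace each such $\varepsilon_j$ by one of $\varepsilon_j\pm1$ that satisfies Condition 2. At least one does, because $n_2>2$. Adjacent terms that are both replaced originally differ by at least $g$, so the sequence remains nondecreasing and within $[0,B]$. The result is a shift plan. $\square$

Next we identify the shifts that are forced on arc 2. For $s\ge1$, *barrier $s$* is the set of integers $k$ with
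$$sN-\rho\le Qk<sN.$$
It is an interval ending at $k_s-1$. Its size is the number of integers in $[1,\rho]$ congruent to $sP$ modulo $Q$. Since $\rho=Q\cdot\frac{Q-1}2+\frac{Q-1}2$, this size lies between $1$ and $Q$, and equals $\nu_s$ for $s\in[Q-1]$.

A positive integer is *open* if it is in no barrier. There are at least $Q+2$ open integers between consecutive barriers.

Put $\beta_0=e_1$. For $r\ge1$, let $\beta_r$ be the least integer $\beta\ge\beta_{r-1}$ such that $g\nmid\beta$ and $r+\beta+2$ is open. Write $\kappa_r=r+\beta_r+2$, and note that $\kappa_0\in\{k_1,k_1+1\}$.

**Lemma 6.** *We have $\beta_D=e_{Q-1}$. If $\beta_r>\beta_{r-1}$, there is an $s$ such that $\kappa_r\in\{k_s,k_s+1\}$ and $r+\varepsilon+2$ lies in barrier $s$ for every integer $\varepsilon\in[\beta_{r-1},\beta_r)$ not divisible by $g$.*

*Proof.* If $\kappa_{r-1}+1$ is open, then $\beta_r=\beta_{r-1}$. Otherwise it is the first element of a barrier $s$. In that case $\beta_r$ is obtained from $\beta_{r-1}$ by adding the size of the barrier and applying $\operatorname{skip}$. This proves the second statement.

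It also shows inductively that, for $s\in[Q-1]$, we have $\beta_r=e_s$ while $\kappa_r$ lies between barriers $s$ and $s+1$. Moreover, $\kappa_r$ visits every integer of that stretch, except possibly $k_s$. Since $E\le e_{Q-1}\le E+Q-1$,
$$k_{Q-1}+1\le D+e_{Q-1}+2\le k_{Q-1}+Q.$$
So $D+e_{Q-1}+2=\kappa_r$ for some $r$ with $\beta_r=e_{Q-1}$, and then $r=D$. $\square$

For the next two lemmas, define
$$\psi(j,r,\varepsilon)=\Lambda Q(r+\varepsilon+2)+\varepsilon+1+(r+1)a-j.$$
By (10), this equals $(r+1)n_2-j-c(r-\varepsilon)$. Hence Condition 2 is equivalent to $n_2\nmid\psi(j,d_j,\varepsilon_j)$.

**Lemma 7.** *If a shift plan exists, then $\beta_D\le B$.*

*Proof.* The sequence $j-ad_j$ increases by at most one in each step and avoids the values $0$ and $n_1$. Its first term is at most $1$ and its last term is at least $a$. Therefore $0<j-ad_j<n_1$ for all $j$. It follows that $d_j=0$ for $j\in[a]$. Since $n_1=2a-\ell$, it also follows that
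$$d_j=r\quad\text{for all }j\in Z_r=[(r+1)a-\ell,\ (r+1)a]\qquad(r\in[D]).$$
On each of these intervals, $\psi_j=\psi(j,d_j,\varepsilon_j)$ decreases by at most one in each step. So it cannot pass downwards through a multiple of $n_2$.

We show by induction that $\varepsilon_{(r+1)a}\ge\beta_r$ for $0\le r\le D$. Condition 3 gives $\varepsilon_1\ge1$, so $\psi_1=n_2-1+c\varepsilon_1>n_2$. Consequently
$$\psi_a=\Lambda Q(\varepsilon_a+2)+\varepsilon_a+1>\Lambda N.$$
As $\varepsilon_a+1\le\Lambda$, we obtain $Q(\varepsilon_a+2)\ge N$. Thus $\varepsilon_a\ge k_1-2=e_0+\nu_1$, and Condition 3 gives $\varepsilon_a\ge\beta_0$.

Now let $r\ge1$ and suppose that $\varepsilon_{(r+1)a}<\beta_r$. Since $\ell<a$, the induction hypothesis gives $\varepsilon_j\in[\beta_{r-1},\beta_r)$ throughout $Z_r$. By Lemma 6, the numbers $r+\varepsilon_j+2$ with $j\in Z_r$ all lie in one barrier $s$. At the first and last points of $Z_r$ we have, respectively,
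$$\psi_j\ge\Lambda(sN-\rho)+1+\ell>sn_2,\qquad\psi_j\le\Lambda(sN-1)+B+1\le sn_2.$$
So $\psi_j=sn_2$ somewhere in $Z_r$, a contradiction. The case $r=D$ gives $\beta_D\le\varepsilon_J\le B$. $\square$

**Lemma 8.** *If $\beta_D\le B$, then a shift plan exists.*

*Proof.* For $0\le r\le D$, put $y_r=\Lambda\,(Q\kappa_r\bmod N)+\beta_r+1$. Since $\kappa_r$ is open, $Q\kappa_r\bmod N\le N-\rho-1$. With $\Lambda\ge B+g$, this gives
$$0<y_r<n_2-\ell.\tag{13}$$
If $\kappa_r\in\{k_s,k_s+1\}$ for some $s$, then $Q\kappa_r\bmod N\le2Q-1$, and so $y_r\le2\Lambda Q$. Otherwise $r\ge1$, Lemma 6 gives $\beta_r=\beta_{r-1}$, and $y_r\le y_{r-1}+\Lambda Q$. By (10), therefore,
$$y_0<n_2-a,\qquad y_{r+1}-y_r<n_2-a\quad(0\le r<D).\tag{14}$$

We have $\psi(j,r,\beta_r)\equiv y_r+(r+1)a-j\pmod{n_2}$. So the choice $(d_j,\varepsilon_j)=(r,\beta_r)$ satisfies Conditions 1–3 whenever $j_r^-<j<j_r^+$, where
$$j_r^-=\max\{ra,\ (r+1)a+y_r-n_2\},\qquad j_r^+=\min\{ra+n_1,\ (r+1)a+y_r\}.$$
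Here $j_0^-=0$ and $j_D^+>J$. Moreover $j_{r+1}^-<j_r^+$ for $0\le r<D$. The four inequalities needed for this are
$$a<n_1,\qquad0<y_r,\qquad y_{r+1}<n_2-\ell,\qquad y_{r+1}-y_r<n_2-a,$$
which hold by (10), (13) and (14).

For $j\in[J]$, let $d_j$ be the least $r$ with $j<j_r^+$, and let $\varepsilon_j=\beta_{d_j}$. Both sequences are nondecreasing, and $j_{d_j}^-<j<j_{d_j}^+$. They form a shift plan. $\square$

We can now prove the main result.

**Proposition 3.** *For every fixed $m\ge3$, the decision problem for Formulation (1)–(5) with binary data is PSPACE-complete. This remains true when all $u_i=1$ and $F=f_1+\dots+f_m$.*

*Proof.* A nondeterministic algorithm can guess the repairs period by period and operate the arcs as in Observation 1. It stores only the period, the inventories and the accumulated flow, all of which are integers of polynomial length. By Savitch (1970), the problem is in PSPACE.

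By Lemmas 5–8, the instance (12) has $f=f_1+f_2+f_3$ exactly when $e_{Q-1}\le B$. The values $f_i=T-\lfloor T/n_i\rfloor$ are explicit, so hardness follows from Proposition 2. For $m>3$, add arcs with $u_i=1$ and $C_i=\sigma_i=T$, which need no repair. $\square$

This also limits the method of reformulation, even if the number of variables is allowed to grow.

**Corollary 1.** *Unless NP = PSPACE, no polynomial-time algorithm converts every three-arc instance with unit capacities into a mixed integer linear maximisation problem with optimal value $f$.*

*Proof.* Feasibility of mixed integer linear programs is in NP. Adding the constraint that the objective is at least $F$ would put the problem of Proposition 3 in NP. $\square$

Finally, a fourth arc can take the place of the crew.

**Corollary 2.** *Consider three parallel arcs from the origin to an intermediate node, followed by one arc to the destination. Impose (2)–(4) on each arc and flow conservation in each period, and allow simultaneous repairs. With binary data, it is PSPACE-hard to decide whether a given throughput can be reached.*

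*Proof.* Take the instance (12), let $F=f_1+f_2+f_3$ and $k=3T-F$, and multiply its capacities and inventories by $u=T+1$. Give the fourth arc capacity $3u-1$, and initial and maximum inventory $3uT$. It never needs repair.

If one of $\mathcal R_1,\mathcal R_2,\mathcal R_3$ is not optimal for its arc alone, Observation 1 bounds the throughput by $u(F-1)<uF-T$. Otherwise the three sets have $k$ elements in total, and each parallel arc can carry $u$ whenever it is not under repair. The fourth arc then causes a loss of exactly one unit in each period without a repair. The best throughput is
$$uF-T+|\mathcal R_1\cup\mathcal R_2\cup\mathcal R_3|.$$
Thus $uF-T+k$ can be reached exactly when the three arcs have pairwise disjoint optimal repair sets. $\square$

## 5 CONCLUSIONS

For parallel arcs with uncapacitated repair, one crew and binary data, the polynomial-time result of Charkhgard et al. (2019) extends to two arcs and, unless P = PSPACE, no further. With two arcs, some optimal schedule splits into blocks that are each described by a bounded number of integers. With three arcs, keeping the repairs apart can encode any quantified Boolean formula.

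The lower bound concerns exact optimisation over a horizon written in binary. For fixed $m$, dynamic programming over the last repair period of each arc takes time polynomial in $T$ and the input length. We leave open the complexity of the long-run average throughput on three arcs, and whether Corollary 2 holds with only two parallel arcs before the intermediate node.
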